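# REWEIGHTED LS WITH MONOTONE WEIGHTS NEEDS log\* n STEPS TO BECOME ROBUSTLY ROOT-n AT THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

A reweighted least squares step with a fixed cut-off inherits the rate of a slow initial estimator. A growing cut-off restores the rate $n^{-1/2}$ but gives outliers unbounded influence. We ask how many steps are needed to make the error $O_p(n^{-1/2})$ even when $n^{1/2}$ responses are corrupted. The design is bounded and of fixed dimension. The initial estimator is robust, ignores remote responses and has a polynomial rate slower than $n^{-1/2}$, as least median of squares does. The weights decrease with the absolute residual and do not collapse to a point, but may otherwise be chosen freely from the data. For normal errors the answer is $\log^* n+O(1)$, and stopping after a fixed number $k$ of steps costs the square root of the $k$-fold iterated logarithm of $n$. For a class of symmetric unimodal densities $f$ with finite variance, the answer is, up to an additive constant, the number of iterations of $a\mapsto 1/f(a)$ that carry a large constant past $n$.

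*Key words and phrases.* Reweighted least squares, least median of squares, contamination, iterated logarithm.

**1. Introduction.** Let $Y_i=x_i'\beta+u_i$, $1\le i\le n$, where $x_i\in\mathbb R^p$ and the errors are i.i.d. with density $f$. Write $r_i(b)=Y_i-x_i'b$. A reweighting step with weight function $w$ replaces an estimate $b$ by

$$T_w(b)=\Big(\sum w(r_i(b))x_ix_i'\Big)^{-1}\sum w(r_i(b))x_iY_i, \tag{1.1}$$

with $T_w(b)=b$ if the matrix is singular. For skipping, where $w$ is the indicator of $[-a,a]$, we write $T_a$.

Rousseeuw and Leroy (1987) recommended one such step from the least median of squares (LMS) estimator. He and Portnoy (1992) proved that when the initial error has order $n^{-\gamma}$, $\gamma<1/2$, a step with fixed $w$ merely multiplies it by a constant. They also observed that a cut-off growing with $n$ can recover the rate $n^{-1/2}$, at the price of unbounded sensitivity. The other obvious remedy, repeating a fixed step, takes order $\log n$ repetitions. How few steps will do if every step may have its own weight function?

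An *$\varepsilon$-contamination* replaces at most $\varepsilon n$ responses by arbitrary values, which may depend on the whole sample. We require

$$\sup\big\{\|\hat\beta-\beta\|:\ n^{-1/2}\text{-contaminations}\big\}=O_p(n^{-1/2}). \tag{1.2}$$

This is the shrinking neighborhood version of root-$n$ convergence with bounded influence [Rieder (1994)], and we use it in place of the sensitivity curve.

Section 2 finds the number of steps that (1.2) requires, up to an additive constant, for bounded designs, monotone weights and initial estimators such as LMS. For normal errors it is $\log^*n$, the number of logarithms needed to bring $n$ down to 1. Thus no fixed number of steps suffices. With $k$ steps the best worst-case error has order $(\log_k n/n)^{1/2}$, where $\log_k$ is the $k$-fold logarithm. For Student errors with $\alpha>2$ degrees of freedom the count is $\log\log n/\log(1+\alpha)$.

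The location model suggests why. Suppose the current error is $s\varepsilon$ and we skip at a large value $a$. The inherited error is about $2af(a)s\varepsilon$, and outliers at the edge of the window add about $a\varepsilon$. The two balance when $f(a)\approx1/s$, and the new error is then of order $a\varepsilon$. For normal errors a step therefore takes $s$ to order $(\log s)^{1/2}$. Read backward, the best cut-offs form a tower: each is roughly $1/f$ of its successor.

This heuristic leaves two difficulties. First, weights chosen from the data can avoid outliers at any one position. We show that outliers spread over all levels of the tower defeat every sequence of monotone weights at once. Second, under heavy contamination a wide step can move the estimate so far that the next, much narrower window misses the good data. We prevent this by refusing steps that stray from the initial estimator, a variant of a device of He (1991). Section 3 shows that some use of the data is unavoidable here. In the normal location model, skipping at cut-offs fixed in advance needs order $\log\log n$ steps to be root-$n$ and also withstand a fixed fraction of outliers.

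Welsh and Ronchetti (2002) compared the forms of one-step estimator, and Rousseeuw and Croux (1994) studied the bias of $k$-step $M$ estimators. Johansen and Nielsen (2013) and Jiao and Nielsen (2017) proved tightness and fixed point results for iterated skipping without contamination; the latter allow the cut-off to vary with the step. Bhatia, Jain and Kar (2015) proved geometric convergence of iterated trimming under contamination, and Peng, Kümmerle and Vidal (2022) obtained superlinear convergence of reweighting with noiseless inliers. Gervini and Yohai (2002) reached full normal efficiency in one step with an adaptive cut-off. Our lower bound applies to such cut-offs.

Retuning a threshold between refits is an established idea [Chum, Matas and Kittler (2003), Catoni (2009)]. The square root of a logarithm for a single truncation is familiar from trimmed means [Lugosi and Mendelson (2021)], and iterated logarithms govern other problems with limited rounds [Agarwal, Agarwal, Assadi and Khanna (2017)]. We know of no earlier determination of the number of reweighting steps needed for (1.2).

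REMARKS. (1) The lower bound concerns steps of the form (1.1). It does not apply to Newton steps such as those of Jurečková and Portnoy (1987).

(2) The cut-offs that we construct use the tail of $f$, and the constants are not optimized. No claim is made about small samples.

**2. The number of steps.** We use the following conditions.

CONDITION F. The density $f$ is even, positive, twice continuously differentiable and strictly decreasing on $[0,\infty)$, with finite variance. The function $u^2f(u)$ is nonincreasing for large $u$, and $|f'|\le Cf\log(e+1/f)$ for some $C$.

CONDITION W. The function $w:\mathbb R\to[0,1]$ is even and nonincreasing on $[0,\infty)$, and $w(\underline a)\ge1/2$. Here $\underline a>0$ is arbitrary but fixed throughout.

CONDITION X. The dimension $p$ is fixed, the $x_i$ are nonrandom, $\sum x_ix_i'=nI$ and $\|x_i\|\le L$.

CONDITION I. There are $\gamma\in(0,1/2)$, $\varepsilon_0>0$ and $A<\infty$ for which the initial estimator $\hat\beta_0$ has these properties.

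(a) Without contamination, $n^\gamma\|\hat\beta_0-\beta\|$ and its reciprocal are $O_p(1)$.

(b) With probability tending to one, $\|\hat\beta_0-\beta\|\le1$ under every $\varepsilon_0$-contamination.

(c) With probability tending to one, $\hat\beta_0$ is unchanged by every *remote* $\varepsilon_0$-contamination. This means one whose altered responses satisfy $|Y_i-x_i'\beta|\ge A$ both before and after alteration.

Condition F covers the normal, logistic and Student ($\alpha>2$) densities. Any bounded design with $n^{-1}\sum x_ix_i'$ tending to a positive definite limit satisfies Condition X after a linear change of coordinates. Note that $L\ge1$. Condition I is discussed for LMS after Lemma 2.1.

A *$k$-step estimator* is any estimator obtained from $\hat\beta_0$ by at most $k$ steps (1.1) with weights satisfying Condition W. The weights and the number of steps may depend on the sample in any way. In particular, residuals may be standardized by scale estimates.

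Decreasing $\varepsilon_0$ and increasing $A$ if necessary, assume that $\varepsilon_0\le1/(100L^2)$, that $A\ge\max(8,\underline a)$, and that $u^2f(u)$ is nonincreasing and at most 1 on $[A,\infty)$. Then

$$f(\lambda a)\le\lambda^{-2}f(a)\qquad(a\ge A,\ \lambda\ge1). \tag{2.1}$$

For $s>0$ define

$$g(s)=\min\{a\ge A: f(a)\le1/s\},$$

and let $g_k$ be its $k$th iterate, with $g_0(s)=s$. If $g(s)>A$, then $f(g(s))=1/s$ and $s\ge g(s)^2$. Define also

$$A_0=A,\qquad A_{j+1}=1/f(A_j),\qquad N(s)=\min\{j:A_j\ge s\}.$$

Since $g(s)\le A_j$ exactly when $s\le A_{j+1}$, and since $A_{j+1}\ge A_j^2$,

$$g_k(s)\le A_j\iff N(s)\le k+j,\qquad N(n^\tau)=N(n)+O(1)\quad\text{for fixed }\tau>0. \tag{2.2}$$

The maps $T_w$ are regression equivariant, so we take $\beta=0$ in all proofs.

LEMMA 2.1. *Assume Conditions F and X. For each $\eta>0$ there is $K\ge1$ such that, for every $n$, the following event $E_K$ has probability at least $1-\eta$. For each of the choices $\zeta_i=1$, $x_ix_i'$ and $x_iu_i$, every $b\in\mathbb R^p$ and every interval $\mathcal I$,*

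$$\Big\|\frac1n\sum\big(\zeta_i1\{u_i-x_i'b\in\mathcal I\}-E\,\zeta_i1\{u_i-x_i'b\in\mathcal I\}\big)\Big\|\le Kn^{-1/2}. \tag{2.3}$$

PROOF. The sets $\{(x,u):u-x'b\in\mathcal I\}$ are intersections of two half-spaces, so they form a Vapnik–Chervonenkis class. For such a class, independent observations and real multipliers $\zeta_i$, the expected supremum of the absolute centered sum is at most $C(\sum E\zeta_i^2)^{1/2}$, where $C$ depends only on the dimension of the class [Pollard (1990), Sections 2–4 and 7]. Apply this to each coordinate and use Markov's inequality. □

REMARK. For LMS, Condition I(a) holds with $\gamma=1/3$ under the design assumptions of the cube root limit theorems [Davies (1990), Kim and Pollard (1990)]. To check (b) and (c), let $\sigma$ be the median of $|u_1|$ and $Q(b)$ the sample median of the $|r_i(b)|$, taken as an order statistic.

If $\|b\|\ge1/L$, a fraction at least $3/(4L^2)$ of the indices have $|x_i'b|\ge1/(2L)$. Also $P(|u_1-t|\le\sigma)$ is strictly decreasing in $|t|$. Hence, by (2.3), there are $\xi\in(0,1)$ and $\varepsilon_0>0$ such that, with probability tending to one, every $\varepsilon_0$-contamination has $Q(0)\le\sigma+\xi<Q(b)$ for all $\|b\|\ge1/L$. This proves (b). If $A\ge\sigma+2$, a remote contamination does not change $\min\{Q(b),\sigma+1\}$ for $\|b\|<1/L$. So it does not change the set of minimizers, and (c) holds when ties are broken by a fixed rule.

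Put $h(u)=uf(u)$. Since $h$ is odd,

$$H_a(t):=E\,u_11\{|u_1-t|\le a\}=\int_{a-t}^{a+t}h(u)\,du. \tag{2.4}$$

We set $h(\infty)=0$ and $H_\infty=0$, and write $\bar\varepsilon=\varepsilon+Kn^{-1/2}$.

LEMMA 2.2. *Assume Conditions F and X. On $E_K$, with $n\ge64K^2$, consider an $\varepsilon$-contamination with $\varepsilon\le\varepsilon_0$. If $a\ge2A$ and $L\|b-\beta\|\le a/2$, then*

$$\|T_a(b)-\beta\|\le6La\{f(a/2)\|b-\beta\|+\bar\varepsilon\}.$$

PROOF. For $|t|\le a/2$, (2.4) gives $|H_a(t)|\le3af(a/2)|t|$. A retained response has absolute value at most $3a/2$, so each replacement changes the vector sum in (1.1) by at most $3La$. That sum, divided by $n$, therefore has norm at most

$$3Laf(a/2)\|b\|+Kn^{-1/2}+3La\varepsilon.$$

Since $P(|u_1|>A)\le2/A\le1/4$, the matrix sum divided by $n$ has smallest eigenvalue at least $3/4-Kn^{-1/2}-L^2\varepsilon\ge1/2$. □

The lemma yields the upper bound. Fix $\lambda\ge144L$ and $s>0$, put $a_j=\lambda g_j(s)$, and starting from $b_0$ define

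$$b_j=\begin{cases}T_{a_j}(b_{j-1}),&\text{if }\|T_{a_j}(b_{j-1})-b_0\|\le2,\\ b_{j-1},&\text{otherwise.}\end{cases} \tag{2.5}$$

THEOREM 2.1. *Assume Conditions F and X. On $E_K$, with $n\ge64K^2$, every $\varepsilon$-contamination with $\varepsilon\le\varepsilon_0$ and every start with $\|b_0-\beta\|\le\min(1,s\bar\varepsilon)$ give*

$$\|b_k-\beta\|\le36L\lambda\,\bar\varepsilon\,g_k(s)\qquad\text{for all }k.$$

PROOF. Put $t_j=g_j(s)$ and $B=12L\lambda\bar\varepsilon$. We prove $\|b_j\|\le3Bt_j$ by induction; it is clear for $j=0$. Every iterate has norm at most 3, so Lemma 2.2 applies. By (2.1), $f(a_j/2)\le4\lambda^{-2}/t_{j-1}$. Therefore

$$\|T_{a_j}(b_{j-1})\|\le t_j\Big\{\frac{\|b_{j-1}\|}{6t_{j-1}}+\frac B2\Big\}\le Bt_j.$$

If $Bt_j\le1$, the step is accepted and the claim follows. Otherwise $\|b_j\|\le3<3Bt_j$. □

The lower bound needs an expansion that is uniform in $w$. Its error must be relative, because the leading coefficient can be extremely small.

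LEMMA 2.3. *Assume Condition F. Let $\ell=\log(1/\varepsilon)\ge2$ and $|t|\le1/\ell$. With $C$ depending only on $f$,*

$$|H_a(t)-2th(a)|\le C|t|\{|t|\ell h(a)+\varepsilon\}\qquad(0\le a\le\infty).$$

PROOF. For $a\le1$,

$$H_a(t)-2th(a)=\int_0^t\!\!\int_{-a}^a\{h'(y+v)-h'(v)\}\,dv\,dy=O(at^2),$$

and $a\le h(a)/f(1)$.

For $1<a<\infty$, by (2.4) it suffices to bound $|h(u)-h(a)|$ on $[a-|t|,a+|t|]$. If $f(a-|t|)\le\varepsilon^2$, then $h\le Cf^{1/2}\le C\varepsilon$ on this interval. Otherwise put $G=\log(e+1/f)$, so that $G(a-|t|)\le3\ell$. Condition F gives $|G'|\le|f'|/f\le CG$. Hence $G\le C\ell$ and $|(\log h)'|\le C\ell$ on the interval. As $|t|\ell\le1$, we obtain $|h(u)-h(a)|\le C|t|\ell h(a)$. □

THEOREM 2.2. *Assume Conditions F and X. There are positive constants $c$, $M$ and $\varepsilon_*$, depending only on $f,L,\underline a,A$ and $K$, such that the following holds on $E_K$. Suppose that $k\ge1$ and*

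$$n^{-1/2}\le\varepsilon\le\varepsilon_*,\qquad \delta:=\|b_0-\beta\|\le\{\log(1/\varepsilon)\}^{-3},\qquad g_k(\delta/\varepsilon)\ge M.$$

*Then there is a single remote $\varepsilon$-contamination under which*

$$\|T_{w_j}\circ\cdots\circ T_{w_1}(b_0)-\beta\|\ge c\,\varepsilon\,g_k(\delta/\varepsilon)$$

*for all $0\le j\le k$ and all $w_1,\dots,w_j$ satisfying Condition W.*

PROOF. Put $\ell=\log(1/\varepsilon)$, $\theta=b_0/\delta$ and $t_j=g_j(\delta/\varepsilon)$. A constant $\rho\ge2$ will be fixed in (iv). We take $M\ge\rho A$ large and $\varepsilon_*$ small; the other constants do not depend on $\rho$, $M$ or $\varepsilon_*$. Since $t_k>A$,

$$f(t_j)=1/t_{j-1},\qquad t_{j-1}\ge t_j^2\ge2t_j\qquad(1\le j\le k). \tag{2.6}$$

In particular, $2^kM\le t_0\le1/\varepsilon$ and $k\le2\log t_0\le2\ell$.

(i) *The contamination.* Let $q=P(A\le u_1\le A+1)$ and $\kappa=q^{1/2}/2$. By (2.3),

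$$n^{-1}\sum(x_i'\theta)^21\{A\le u_i\le A+1\}\ge3q/4.$$

Indices with $|x_i'\theta|<\kappa$ contribute at most $q/4$. So at least $qn/(2L^2)\ge\varepsilon n$ indices have both $A\le u_i\le A+1$ and $|x_i'\theta|\ge\kappa$.

For $0\le j\le k$ set

$$\pi_j=2^{j-k-1}\varepsilon,\qquad y_j=t_j/\rho.$$

Among the indices just found, choose disjoint sets $O_1,\dots,O_k$ of sizes $\lfloor\pi_jn\rfloor$. These sizes are at least $\pi_jn/2$, because $\pi_1n\ge M\varepsilon^2n\ge1$. For $i\in O_j$, replace $Y_i$ by $y_j\operatorname{sgn}(x_i'\theta)$. This is a remote $\varepsilon$-contamination.

(ii) *One step.* Let $w$ satisfy Condition W and let $\|b\|\le2\delta$. For $0<v<1$, the set $\{r:w(r)>v\}$ is an interval with endpoints $\pm a(v)$, possibly empty or unbounded. Since $w$ is the average over $v$ of the indicators of these intervals, (2.3) also holds with $w$ in place of the indicator. Define

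$$W=\int wf,\qquad \mu=\int_0^12h(a(v))\,dv,\qquad V=\frac1n\sum_{i\in O_1\cup\cdots\cup O_k}w(r_i(b))x_iY_i.$$

Unimodality gives $0\le\mu\le W\le1$, and $W\ge P(|u_1|\le\underline a)/2$. (The ratio $\mu/W$ is the constant $\nu$ of He and Portnoy.)

By (2.3) and Lemma 2.3, the vector sum in (1.1), divided by $n$, differs from $\mu b+V$ by at most $C\ell^{-2}\mu\|b\|+C\varepsilon$. The last term includes the removed original responses, which contribute at most $L(A+1)\varepsilon$.

Since $|Ew(u_1-t)-W|\le2f(0)|t|$, the matrix sum divided by $n$ differs from $WI$ by at most $C(\delta+\varepsilon)\le C\ell^{-2}$. It is therefore invertible, and for some constant $C_1$,

$$W\,T_w(b)=\mu b+V+R,\qquad \|R\|\le C_1\ell^{-2}(\mu\|b\|+\|V\|)+C_1\varepsilon. \tag{2.7}$$

(iii) *The iterates stay small.* Write $b_j=T_{w_j}(b_{j-1})$. As $\|V\|\le L\varepsilon t_1$, (2.7) shows that $\|b_{j-1}\|\le2\delta$ implies

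$$\|b_j\|\le(1+C_1\ell^{-2})(\|b_{j-1}\|+C\varepsilon t_1).$$

By (2.6), $k\varepsilon t_1\le2\delta\,t_0^{-1/2}\log t_0$, and $t_0\ge M$. Induction gives

$$\|b_j\|\le e^{2C_1/\ell}\,\delta\,(1+Ct_0^{-1/2}\log t_0)\le2\delta\qquad(j\le k).$$

Thus (2.7) holds at every step.

(iv) *Each weight function loses in one of two ways.* To allow for a slow change in the direction of $b_j$, define

$$\phi_j(z)=\theta'z-\kappa_j\|z\|,\qquad \kappa_j=\frac{\kappa}{2L}-\frac{2C_1j}{\ell^2}.$$

For small $\varepsilon_*$ we have $0\le\kappa_j\le1/4$ for all $j\le k$. So $\phi_j$ is superadditive and positively homogeneous, and $\phi_j(z)\ge-2\|z\|$. Moreover $\phi_j(z)=\phi_{j-1}(z)+2C_1\ell^{-2}\|z\|$. Hence (2.7) at step $j$ gives

$$W\phi_j(b_j)\ge\mu\,\phi_{j-1}(b_{j-1})+\phi_{j-1}(V)-2C_1\varepsilon. \tag{2.8}$$

Every altered response satisfies $\phi_{j-1}(x_iY_i)\ge\kappa|Y_i|/2$. For $i\in O_j$ we also have $|r_i(b_{j-1})|\le2y_j$. Therefore

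$$\phi_{j-1}(V)\ge\tfrac14\kappa\,\pi_jy_j\,w_j(2y_j). \tag{2.9}$$

This is the loss from giving weight to the outliers at level $j$.

Suppose instead that $w_j(2y_j)\le1/4$. Then $\underline a\le a(v)\le2y_j$ for $1/4<v<1/2$. The function $h$ is positive and continuous on $[\underline a,A]$ and nonincreasing beyond $A$. So $\mu\ge c_1h(2y_j)$, with $c_1$ depending only on $f,\underline a$ and $A$. By (2.1) and (2.6),

$$h(2y_j)\ge2y_j(\rho/2)^2f(t_j)=\frac{\rho\,y_j}{2y_{j-1}}.$$

Fixing $\rho=\max(2,8/c_1)$, we conclude that

$$w_j(2y_j)\le1/4\quad\text{implies}\quad\mu\ge4y_j/y_{j-1}. \tag{2.10}$$

This is the loss from inheriting the previous error.

(v) *Induction.* Let $c_2=\kappa/32$. We claim that $\phi_j(b_j)\ge c_2\pi_jy_j$ for $0\le j\le k$. For $j=0$ this follows from $\phi_0(b_0)\ge3\delta/4$ and $\pi_0y_0\le\delta$.

Assume the claim for $j-1$. The first two terms on the right of (2.8) are then nonnegative. If $w_j(2y_j)>1/4$, the second is at least $2c_2\pi_jy_j$ by (2.9). Otherwise the first is at least $2c_2\pi_jy_j$, by (2.10) and $\pi_j=2\pi_{j-1}$. Also, by (2.6),

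$$\pi_jy_j\ge\pi_ky_k=\varepsilon t_k/(2\rho)\ge\varepsilon M/(2\rho).$$

Thus $2C_1\varepsilon\le c_2\pi_jy_j$ when $M$ is large. Since $W\le1$, the claim follows. Finally,

$$\|b_j\|\ge\phi_j(b_j)\ge c_2\varepsilon t_k/(2\rho).\qquad\square$$

Taking $s=\delta/\varepsilon$ in Theorem 2.1 shows that the order $\varepsilon g_k(\delta/\varepsilon)$ in Theorem 2.2 is exact. The two bounds combine to give the main result.

THEOREM 2.3. *Assume Conditions F, X and I.*

(i) *A $k_n$-step estimator satisfying (1.2) exists if and only if $k_n\ge N(n)-O(1)$.*

(ii) *With $b_0=\hat\beta_0$, $s=n^{1/2}$ and $k=N(n)$, the estimator (2.5) has error $O_p(\varepsilon+n^{-1/2})$, uniformly over $\varepsilon\le\varepsilon_0$ and all $\varepsilon$-contaminations. It has the breakdown point of $\hat\beta_0$.*

(iii) *For normal or logistic errors, $N(n)=\log^*n+O(1)$. For Student errors with $\alpha>2$ degrees of freedom, $N(n)=\log\log n/\log(1+\alpha)+O(1)$.*

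(iv) *For normal errors and fixed $k\ge1$, the smallest order in probability that a $k$-step estimator can achieve for the supremum in (1.2) is $(\log_kn/n)^{1/2}$.*

PROOF. With $s=n^{1/2}$, Theorem 2.1 covers every start within distance 1 of $\beta$. By Condition I(b), it covers $\hat\beta_0$ under every $\varepsilon_0$-contamination, with probability tending to one. By (2.2), $g_{k_n}(n^{1/2})$ is bounded when $k_n\ge N(n)-O(1)$. This proves sufficiency in (i) and the error bound in (ii). The breakdown statement holds because (2.5) never moves more than distance 2 from $\hat\beta_0$.

For necessity, suppose that $N(n)-k_n\to\infty$ along a subsequence. We may assume $k_n\ge1$. Take $\varepsilon=n^{-1/2}$, and let $b_0$ be the value of $\hat\beta_0$ on the uncontaminated sample. Fix $0<\tau<1/2-\gamma$. By Condition I(a), with probability tending to one, $\delta\le\{\log(1/\varepsilon)\}^{-3}$ and $\delta/\varepsilon\ge n^\tau$. By (2.2), $g_{k_n}(n^\tau)\to\infty$, so Theorem 2.2 applies. Its contamination is remote, and by Condition I(c) the initial estimator is still $b_0$. Every $k_n$-step estimator then has error at least $cn^{-1/2}g_{k_n}(n^\tau)$, contradicting (1.2).

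For (iii), put $z_j=\log A_j$, which tends to infinity. In the normal and logistic cases, $e^{cz_j}\le z_{j+1}\le e^{Cz_j}$ for large $j$. It follows that eventually

$$2Cz_{j+1}\le e^{2Cz_j},\qquad cz_{j+1}/2\ge e^{cz_j/2}.$$

Hence $\log^*A_j=j+O(1)$. In the Student case, $z_{j+1}=(1+\alpha)z_j+O(1)$, so $z_j\asymp(1+\alpha)^j$.

For normal errors, $g(s)\sim(2\log s)^{1/2}$. Thus $g_k(n^\tau)\asymp(\log_kn)^{1/2}$ for fixed $k$ and $\tau$, and the two bounds used for (i) give (iv). □

REMARKS. (1) Multiplying the cut-offs in (2.5) by data-dependent factors in $[1,\Gamma]$ only multiplies the bound of Theorem 2.1 by $\Gamma$, with the same proof. So the scale need only be known to within a constant factor.

(2) Monotonicity cannot be dropped from the lower bound. For standard normal errors choose $0<a'<1<a$ with $h(a')=h(a)$, and retain only the residuals with $a'<|r|\le a$. Then $H_a(t)-H_{a'}(t)=O(t^2)$. The proof of Lemma 2.2 gives error $O(\|b-\beta\|^2+\bar\varepsilon)$ when $\|b-\beta\|$ and $\bar\varepsilon$ are small. Thus discarding the best-fitting observations as well as the worst achieves (1.2) in one step, from any start whose worst error under these contaminations is $O_p(n^{-1/4})$.

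**3. Cut-offs fixed in advance.** The scheme (2.5) adapts to the data only by accepting or refusing a step. We now show that, without such adaptation, many more steps are needed. Define

$$J(n)=\min\{k\ge1:f(2^k)^k\le1/n\}.$$

Under Condition F, $J(n)\to\infty$ and $J(n)=O((\log n)^{1/2})$. Its order is $\log\log n$ for normal errors and $(\log n)^{1/2}$ for Student errors.

THEOREM 3.1. *Assume Conditions F, X and I. Let $\hat\beta=T_{a_k}\circ\cdots\circ T_{a_1}(\hat\beta_0)$, where $k=k_n\ge1$ and the finite cut-offs $a_j\ge\underline a$ may depend on $n$ but not on the data.*

(i) *If $k=3J(n)$ and $a_j=\lambda2^{k-j}$ for a sufficiently large constant $\lambda$, the error is $O_p(\varepsilon+n^{-1/2})$, uniformly over $\varepsilon\le\varepsilon_0$ and all $\varepsilon$-contaminations.*

(ii) *In the location model ($p=1$, $x_i=1$), suppose that the error is $O_p(n^{-1/2})$ without contamination. Suppose also that it is $O_p(1)$ uniformly over $\varepsilon$-contaminations, for one fixed $\varepsilon>0$. Then $\liminf k_n/J(n)>0$.*

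PROOF. Write $b_j$ for the iterates and $J=J(n)$.

(i) Work on $E_K$, with $\|b_0\|\le1$ and $n$ so large that $\bar\varepsilon\le1/(96L^2)$. For large $\lambda$,

$$\tau_j:=6La_jf(a_j/2)\le12Lf(a_j/2)^{1/2}\le\min\{1/4,\ f(a_j/2)^{1/4}\}.$$

Lemma 2.2 gives, by induction,

$$\|b_j\|\le\tau_1\cdots\tau_j+12La_j\bar\varepsilon.$$

The lemma applies at each step because $L\|b_{j-1}\|\le L+24L^2a_j\bar\varepsilon\le a_j/2$. For $j\le2J$ we have $a_j/2\ge2^J$. Hence $\tau_1\cdots\tau_k\le f(2^J)^{J/2}\le n^{-1/2}$, and $a_k=\lambda$ finishes the proof.

(ii) We may assume $\varepsilon\le\varepsilon_0$. Put $\omega=\varepsilon/50$, $\bar a_j=\max_{l\ge j}a_l$ and $\bar a_{k+1}=0$. We first show that bounded error forces

$$\bar a_1=O(\omega^{-k}). \tag{3.1}$$

Suppose that $\bar a_1\omega^k\to\infty$ along a subsequence. Let $j$ be the first index with $\bar a_{j+1}\le\omega\bar a_j$. Then $a:=a_j=\bar a_j\ge\omega^k\bar a_1\to\infty$, and all later cut-offs are at most $\omega a$.

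Replace three groups of $m=\lfloor\varepsilon n/3\rfloor$ responses by $-a/8$, $a/2$ and $z$, respectively. Choose $z$ to equal the mean of the resulting sample. Then $z/a\to\varepsilon/\{8(1-\varepsilon/3)\}$ in probability. By Markov's inequality,

$$\xi:=m^{-1}\sum|u_i|1\{|u_i|>\omega a\}\to0\quad\text{in probability}.$$

So, with probability tending to one, $\varepsilon a/10\le z\le a/10$, $2\xi<\min(\underline a,1)$ and $|b_0|\le1$.

All iterates lie in $[-a/8-\xi,\ a/2+\xi]$. Indeed, if the current value is at most $a/2+\xi$, the next window either lies below $a/2$ or contains the $m$ responses at $a/2$. In the second case its mean exceeds $a/2$ by at most $\xi$. The lower endpoint is treated in the same way.

The window at step $j$ therefore contains $[-a/4,3a/4]$. The responses that it omits are unaltered and have $|u_i|>a/4\ge z$. As $z$ is the mean of the whole sample, $|b_j-z|\le2\xi$.

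If a later step starts within $2\xi$ of $z$, its window contains $z$ and lies in $(z/2,3z/2)$, because its cut-off is at most $z/5$. Apart from the $m$ responses at $z$, it contains only unaltered responses with $u_i>\omega a$ and $|u_i-z|\le u_i$. So it ends within $\xi$ of $z$. Hence $b_k\ge z-2\xi\to\infty$, a contradiction. This proves (3.1).

Next consider uncontaminated data, with $k\le\log n$. For $|b|\le\min(\underline a,1)/2$ and $\underline a\le a\le\bar a_1$, (2.4) and unimodality give

$$\tau|b|\le\frac{|H_a(b)|}{P(|u_1-b|\le a)}\le|b|,\qquad \tau:=\underline a\,f(\bar a_1+1)\le\tfrac12.$$

On $E_K$, the middle expression differs from $|T_a(b)|$ by $O(n^{-1/2})$, uniformly. The upper inequality keeps all iterates in the stated range. The lower one gives $|b_k|\ge\tau^k|b_0|-O(n^{-1/2})$. By Condition I(a), root-$n$ convergence therefore forces

$$\{\underline a\,f(\bar a_1+1)\}^k=O(n^{\gamma-1/2}). \tag{3.2}$$

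Finally, suppose that $k=o(J)$ along a subsequence. By (3.1), $\bar a_1+1\le2^{J-1}$ eventually. By minimality of $J$, the left side of (3.2) is then at least $\underline a^{\,k}n^{-k/(J-1)}=n^{-o(1)}$. This is a contradiction. □

REMARK. With one sufficiently large constant cut-off, order $\log n$ steps suffice by Lemma 2.2 and are necessary by (3.2). In the location model, the number of steps needed for error $O_p(\varepsilon+n^{-1/2})$ at all $\varepsilon\le\varepsilon_0$ is thus as follows. The first two rows give orders of magnitude, and the last is exact up to an additive constant.

| Cut-offs | Normal errors | Student errors, $\alpha>2$ |
|---|---|---|
| One constant | $\log n$ | $\log n$ |
| A sequence fixed in advance | $\log\log n$ | $(\log n)^{1/2}$ |
| Chosen from the data, or steps refused as in (2.5) | $\log^*n$ | $\log\log n/\log(1+\alpha)$ |
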